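# Blind Hyperspectral Super-Resolution: A Near-Exact Rank Threshold for Coupled Tensor Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kanatsoulis, Fu, Sidiropoulos and Ma showed that an image cube of low canonical polyadic rank $F$ can be recovered from a hyperspectral image (HSI) and a multispectral image (MSI) even when the separable spatial degradation is unknown. We determine how far this guarantee can be improved. Let the MSI be $I\times J\times k$ and the HSI be $i\times j\times K$, and put**

$$F^\star=\frac{kIJ-\max\{kij,\; iI+jJ-1\}}{I+J-i-j}.$$

**We assume noiseless data, generic factors, a known spectral response, $k\ge3$, $K>2k$, a uniquely decomposable HSI, an explicit size condition that limits the aspect ratio, and a common integer downsampling factor $d$ with $2\le d\le j$. Under these assumptions the cube is recoverable for $F\le F^\star-2k-6$, and the data do not determine it for $F>F^\star$. We also show that the Blind STEREO criterion fails above rank $kIJ/(I+J-1)$, so it gives up a constant fraction of the recoverable ranks on large square images. In the worked example of Kanatsoulis et al., the published guarantee is rank 1024 and Blind STEREO cannot pass 2230. We prove blind recovery up to rank 2774 and impossibility from 2784 on.**

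## I. Introduction

Hyperspectral super-resolution fuses an HSI, which has many bands and few pixels, with an MSI, which has many pixels and few bands. The target is a super-resolution image (SRI) with the bands of the first and the pixels of the second. The spatial degradation that produces the HSI is hard to measure, so guarantees that do not require it are especially useful.

Kanatsoulis et al. [1] gave such a guarantee for SRIs with a low-rank canonical polyadic decomposition (CPD). Their Blind STEREO criterion treats the spatial factors of the HSI as free variables, and their proof requires each image to have a unique CPD. The same decoupling underlies the blind guarantees for block-term models [3], [4]. Prévost et al. [2] treated Tucker models. They also showed that, with known operators and rank at most the spatial dimensions of the HSI, recovery does not require a unique CPD. Other methods estimate the operators, either before fusion [5] or jointly with it [6].

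Better uniqueness theorems [7], [8] can be substituted into the proof in [1]. This route stops at the rank where the CPD of the MSI has more parameters than the MSI has entries. To our knowledge, it has remained open whether blind recovery is possible beyond that rank, and where it ends.

**Contributions:** We locate the end of blind recovery up to an additive term, under the assumptions listed in the abstract and detailed in Section IV.

1. Keeping the unknown operators in the model gives recovery up to an explicit rank $F_0$ (Theorem 2). In all our examples this range extends well beyond the uniqueness range of the MSI.
2. Recovery is impossible above $F^\star$, and Blind STEREO already fails above $kIJ/(I+J-1)$ (Theorem 3).
3. The gap $F^\star-F_0$ is smaller than $2k+6$, however large the images are (Corollary 1).

The main work is the first item. We let the rank-one terms have widely separated magnitudes, which concentrates the effect of the unknown operators on about $I$ terms. We solve the resulting interpolation problem with vector bundles on an elliptic curve.

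Several ingredients are borrowed. Splitting tangent spaces into blocks follows Abo, Ottaviani and Peterson [9]. Comparing the tangent spaces of two decompositions is the idea behind weak defectivity [10]. Lemma 1 is a version of a calibration theorem of Li, Lee and Bresler [11]. Placing interpolation points on an elliptic curve is a classical device.

## II. Problem Statement and Background

We write $(I,J,k)$ and $(i,j,K)$ for the dimensions called $(I_M,J_M,K_M)$ and $(I_H,J_H,K_H)$ in [1]. Throughout,

$$J\le I,\qquad j\ge2,\qquad p:=I-i\ge1,\qquad q:=J-j\ge1,\qquad k<K.$$

The SRI and the two observations are

$$\underline Y_S=[\![A,B,C]\!],\qquad \underline Y_H=[\![P_1A,P_2B,C]\!],\qquad \underline Y_M=[\![A,B,P_MC]\!].$$

The factors $A\in\mathbb R^{I\times F}$, $B\in\mathbb R^{J\times F}$ and $C\in\mathbb R^{K\times F}$ have a jointly absolutely continuous distribution. The operators $P_1\in\mathbb R^{i\times I}$, $P_2\in\mathbb R^{j\times J}$ and $P_M\in\mathbb R^{k\times K}$ are arbitrary fixed matrices of full row rank. The estimator knows $P_M$ and $F$, but not $P_1$ or $P_2$.

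### A. Two Blind Criteria

The Blind STEREO criterion of [1] is

$$\min_{A,B,C,\tilde A,\tilde B}\ \|\underline Y_H-[\![\tilde A,\tilde B,C]\!]\|_F^2+\lambda\|\underline Y_M-[\![A,B,P_MC]\!]\|_F^2,\tag{1}$$

with $\lambda>0$. We study the criterion

$$\min_{A,B,C,Q_1,Q_2}\ \|\underline Y_H-[\![Q_1A,Q_2B,C]\!]\|_F^2+\lambda\|\underline Y_M-[\![A,B,P_MC]\!]\|_F^2,\tag{2}$$

where $Q_1$ and $Q_2$ range over all matrices of the sizes of $P_1$ and $P_2$.

The minimizers of (2) are exactly the models that reproduce both images. We call the SRI *blindly recoverable* if every minimizer of (2) gives the true $\underline Y_S$. If this fails, the data do not determine the SRI within the model, whatever estimator is used.

### B. What Decoupling Discards

If $A$ and $B$ have full column rank, any $\tilde A$ and $\tilde B$ can be written as $Q_1A$ and $Q_2B$. For $F>I$ this is no longer true. The rows of $\tilde A$ must lie in the row space of $A$, and similarly for $\tilde B$. Criterion (1) drops these constraints.

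One might instead try to find the operators first, in the spirit of [5], from the identity

$$\underline Y_M\times_1P_1\times_2P_2=\underline Y_H\times_3P_M.\tag{3}$$

This gives $kij$ equations for $iI+jJ-1$ unknowns, after one scale is removed. These are the two numbers inside the maximum that defines $F^\star$. In every example of Section V, system (3) is underdetermined, so the operators and the image have to be identified together.

## III. Preliminaries

A statement holds *generically* if it holds outside a proper algebraic subset of the complex parameter space. It then holds almost surely for our real factors. Subspaces are *independent* if their sum is direct. We write $\otimes$ for the outer product and $\odot$ for the Khatri–Rao product. Since rank-one matrices span $\mathbb C^{m\times n}$, any $r\le mn$ generic ones are linearly independent.

**Theorem 1** ([7, Corollary 6.2]). *If $\min\{i,j,K\}\ge4$ and*

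$$F\le \frac{ijK}{i+j+K-2}-\max\{i,j,K\},$$

*then a generic $F$-term CPD of size $i\times j\times K$ is unique up to scaling and permutation.*

We also use standard facts about vector bundles on a complex elliptic curve $\Gamma$ [12]–[15]. The slope of a bundle is its degree divided by its rank. A bundle is semistable if no subbundle has larger slope. A property of bundles is *open* if it holds on a Zariski open subset of the base of every algebraic family.

- **(E1)** Semistable bundles exist with every rank and determinant, and semistability is open.
- **(E2)** A tensor product of semistable bundles is semistable, and slopes add.
- **(E3)** A semistable bundle of positive slope has $H^1=0$, and $\dim H^0$ equals its degree.
- **(E4)** The moduli stack of bundles with given rank and determinant is smooth and irreducible. Consider a family of such bundles over a smooth irreducible base, whose Kodaira–Spencer map is onto $H^1(\mathrm{End}_0)$ at some point. Here $\mathrm{End}_0$ denotes traceless endomorphisms. Then the generic member has every open property that some bundle of that rank and determinant has.

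## IV. Identifiability Analysis

Define

$$e=\Big\lceil\frac{J-1}{j-1}\Big\rceil,\qquad n_2=J+e,\qquad n_1=\max\{I+1,\,n_2\}.$$

The next lemma says that $n_2$ terms suffice to calibrate one spatial operator. It is a version of [11, Theorem 2.1], and we include a short proof.

**Lemma 1.** *For generic $b_1,\dots,b_{n_2}\in\mathbb C^J$, the only matrices $G\in\mathbb C^{j\times J}$ with $Gb_f\in\operatorname{span}(P_2b_f)$ for all $f$ are the multiples of $P_2$.*

*Proof:* The linear system $Gb_f=\beta_fP_2b_f$ in $(G,\beta)$ always has the solution $(P_2,\mathbf 1)$. It therefore suffices to give one instance with a one-dimensional solution space.

Take a basis $b_1,\dots,b_J$ such that any $j$ of the vectors $P_2b_f$ are independent. Cover $\{1,\dots,J\}$ by sets $S_1,\dots,S_e$ of size at most $j$, each containing $1$. Put $b_{J+g}=\sum_{f\in S_g}b_f$. Then

$$\sum_{f\in S_g}(\beta_f-\beta_{J+g})P_2b_f=0\qquad(1\le g\le e).$$

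Hence all $\beta_f$ equal $\beta_1$, and $G=\beta_1P_2$. ∎

### A. Recovery

Put

$$F_0=\left\lfloor\frac{kJ(I-2)-2J-\max\{kij,\ (i+1)n_1+jn_2\}}{p+q-1}\right\rfloor.\tag{4}$$

We make two assumptions.

- **(A1)** The $F$-term CPD of the HSI is almost surely unique up to scaling and permutation.
- **(A2)** The dimensions satisfy $k\ge3$, $\ i+3\le J$, and $\max\{n_1,\ J+(k-1)j\}\le F_0<(k-1)J$.

Theorem 1 gives an explicit sufficient condition for (A1). Assumption (A2) involves only the dimensions, and its main effect is to exclude elongated images.

**Theorem 2.** *Assume (A1), (A2) and $F\le F_0$. Then the SRI is almost surely blindly recoverable. If also $F\ge n_1$, then almost surely every minimizer of (2) satisfies $Q_2\otimes Q_1=P_2\otimes P_1$.*

The proof occupies Appendices A–C.

### B. Impossibility

**Theorem 3.** *Assume $K>2k$. Almost surely, the following hold.*

1. *If $F>k(IJ-ij)/(p+q)$, the data do not determine the SRI even when $P_1$ and $P_2$ are known.*
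2. *If $F>F^\star$ and $F\ge n_1$, the SRI is not blindly recoverable.*
3. *If $F>kIJ/(I+J-1)$, criterion (1) has global minimizers that give a wrong SRI.*

The proof is in Appendix D and uses neither (A1) nor (A2). By the third statement, no progress on CPD uniqueness can extend [1, Theorem 4] beyond $kIJ/(I+J-1)$.

**Corollary 1.** *Assume (A2), $I=di$ and $J=dj$, where $d$ is an integer with $2\le d\le j$. Then*

$$0<F^\star-F_0<2k+6.$$

*Hence, if $K>2k$, the SRI is almost surely blindly recoverable for every $F\le F^\star-2k-6$ that satisfies (A1), and almost surely not blindly recoverable for every $F>F^\star$.*

For large square images, both assumptions can be verified.

**Corollary 2.** *Fix integers $k\ge3$, $d\ge3$ and $K>k(d+1)+2$, and let $I=J=di=dj$. For all sufficiently large $I$, (A2) holds and (A1) holds for every $F\le F_0$. Both $F_0$ and $F^\star$ equal $\varphi I+O(1)$, where*

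$$\varphi=\min\Big\{\frac{k(d+1)}{2d},\ \frac{kd-2}{2d-2}\Big\}>\frac k2 .$$

*Criterion (1) fails above $kI/2+O(1)$.*

Both corollaries are proved in Appendix E.

The two branches of $F^\star$ measure the cost of not knowing the operators. If $kij\ge iI+jJ-1$, then $F^\star$ equals the bound in Theorem 3(1). In the setting of Corollary 1, knowing the operators can then gain fewer than $2k+6$ ranks. For square images this is the case $k\ge2d$. Otherwise, $F^\star$ lies below that bound by the number of equations missing from (3), divided by $p+q$.

## V. Numerical Examples

Table I evaluates the formulas on the worked example of [1] and three of its image formats. No simulation is involved. In each row (A2) holds, $K>2k$, and Theorem 1 gives (A1) for all $F\le F_0$. We omit the small Salinas format, for which Theorem 1 does not reach $F_0$.

**TABLE I:** Rank bounds, rounded down. The guarantee of [1] is its Theorem 4 together with the remark following it.

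| | Example in [1] | Cuprite | Pavia | Indian Pines |
|---|---|---|---|---|
| MSI size | 600×520×8 | 614×512×6 | 608×336×4 | 144×144×6 |
| HSI size | 150×130×180 | 152×128×187 | 152×84×103 | 36×36×200 |
| Guarantee of [1] | 1024 | 614 | 608 | 144 |
| Criterion (1) fails above | 2230 | 1676 | 866 | 433 |
| **Criterion (2) succeeds up to** | **2774** | **2034** | **978** | **518** |
| **Blind recovery fails above** | **2783** | **2041** | **983** | **528** |
| Recovery with known operators fails above | 2785 | 2091 | 1082 | 540 |

## VI. Conclusion

Under the assumptions of Corollary 1 and (A1), blind coupled-CPD super-resolution succeeds up to $F^\star$, apart from fewer than $2k+6$ undecided ranks. Reaching this range requires the coupling that Blind STEREO removes.

The results concern exact identifiability. They give neither an efficient algorithm for (2) nor a noise bound. The second statement of Theorem 3 allows arbitrary separable operators, and need not hold if the blur is known to lie in a smaller family. The exact threshold, and the behavior outside (A1) and (A2), remain open.

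## Appendix A: Interpolation Lemmas

Let $W=\mathbb C^k$ with $k\ge3$. Independence of a list of subspaces is a Zariski open condition as long as their dimensions stay constant. For the lists below, the dimensions are constant when the vectors $a_f,b_f,c_f$ are nonzero and $b_f\notin V''$ wherever a subspace $V''$ occurs. One such independent instance therefore proves generic independence.

Fix an elliptic normal curve $\Gamma\subset\mathbb P(W)$ of degree $k$. Its hyperplane bundle $L$ has degree $k$ and $H^0(L)=W^*$. We use $c_f$ both for a vector and for the corresponding point.

Given an $m$-dimensional space $U_0$, distinct points $c_1,\dots,c_s\in\Gamma$ and nonzero vectors $a_f\in U_0$, define

$$\mathcal A=\{\sigma\in U_0^*\otimes\mathcal O_\Gamma:\ \langle\sigma(c_f),a_f\rangle=0\ \text{ for } 1\le f\le s\}.\tag{5}$$

This bundle has rank $m$ and determinant $\mathcal O(-c_1-\dots-c_s)$.

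**Lemma 2.** *Let $s>m$. If an open property holds for some bundle of this rank and determinant, it holds for $\mathcal A$ with generic $a_1,\dots,a_s$. In particular, $\mathcal A$ is generically semistable.*

*Proof:* By (E4), it suffices to show that the Kodaira–Spencer map is onto. Let $\omega$ be a nonzero holomorphic differential on $\Gamma$. Serre duality identifies $H^1(\mathrm{End}_0\mathcal A)^*$ with $H^0(\mathrm{End}_0\mathcal A)$.

An endomorphism $\phi$ of $\mathcal A$ is a meromorphic matrix function on $\Gamma$ with at most simple poles, located at the $c_f$. A first-order motion of $a_f$ multiplies the stalk of $\mathcal A$ at $c_f$ by $1+\varepsilon M$, where $M$ is an arbitrary constant matrix. Up to sign, this deformation pairs with $\phi$ as $\operatorname{Res}_{c_f}\operatorname{tr}(M\phi)\,\omega$.

If all these pairings vanish, $\phi$ has no poles and is therefore constant. It preserves $\mathcal A$, so every $a_f$ is an eigenvector of $\phi^T$. A matrix with $m+1$ eigenvectors in general position is scalar. Since $\phi$ is traceless, $\phi=0$. ∎

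**Lemma 3.** *Let $U_0$ and $V_0$ have dimensions $m$ and $n$. Let $S_a$ and $S_b$ be finite index sets, possibly overlapping, with*

$$\max\{1,|S_a|/m\}+\max\{1,|S_b|/n\}<k.$$

*Put $Z_f=a_f\otimes V_0$ for $f\in S_a\setminus S_b$, $\ Z_f=U_0\otimes b_f$ for $f\in S_b\setminus S_a$, and $Z_f=a_f\otimes V_0+U_0\otimes b_f$ for $f\in S_a\cap S_b$. Then the spaces $Z_f\otimes c_f$ are generically independent.*

*Proof:* Choose distinct $c_f\in\Gamma$. Form $\mathcal A$ from $(a_f)_{f\in S_a}$ and $\mathcal B$ from $(b_f)_{f\in S_b}$ as in (5), with generic vectors.

If $|S_a|>m$, then $\mathcal A$ is semistable of slope $-|S_a|/m$. Otherwise it is a sum of line bundles of degree $0$ or $-1$. The same alternative holds for $\mathcal B$. By (E2) and (E3),

$$H^1(\mathcal A\otimes\mathcal B\otimes L)=0.$$

Let $\mathcal K\subset U_0^*\otimes V_0^*\otimes\mathcal O_\Gamma$ consist of the sections whose value at each $c_f$ annihilates $Z_f$. It contains $\mathcal A\otimes\mathcal B$ with a torsion quotient, so $H^1(\mathcal K\otimes L)=0$. Hence the evaluation map

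$$U_0^*\otimes V_0^*\otimes W^*\longrightarrow\bigoplus_f (Z_f\otimes c_f)^*$$

is onto. This is the dual form of independence. ∎

In the next two lemmas, $V=\mathbb C^J$, the subspace $V''\subset V$ has dimension $q=J-j$, and $\dim U_0=m$.

**Lemma 4.** *Let $m<s\le N$, $N>J$ and $t\ge0$. Suppose*

$$s+t\le km-2,\qquad (s+1)J+tq+N\le m(kJ-N).\tag{6}$$

*Then the following $N+t$ spaces are generically independent:*

- *$(U_0\otimes b_f+a_f\otimes V)\otimes c_f$ for $f\le s$;*
- *$U_0\otimes b_f\otimes c_f$ for $s<f\le N$;*
- *$a_f\otimes V''\otimes c_f$ for $N<f\le N+t$.*

*Proof:* Choose distinct $c_1,\dots,c_N\in\Gamma$ and form $\mathcal B$ from generic $b_1,\dots,b_N$. Restriction to $V''$ gives an exact sequence

$$0\to\mathcal B'\to\mathcal B\xrightarrow{\ \rho\ }V''^*\otimes\mathcal O_\Gamma\to0 .\tag{7}$$

The map $\rho$ is onto because $b_f\notin V''$. Its kernel $\mathcal B'$ is the bundle (5) formed from the images of the $b_f$ in $V/V''$. By Lemma 2, $\mathcal B$ and $\mathcal B'$ are semistable, with slopes $-N/J$ and $-N/j$.

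*Step 1: an open property.* Call a bundle $\mathcal E$ *good* if the following two conditions hold.

- $H^1(\mathcal E\otimes\mathcal B\otimes L)=0$.
- For some points $c'_1,\dots,c'_t\in\Gamma$ and linear functionals $\alpha_g$ on the fibers of $\mathcal E$ at these points, the map
$$H^0(\mathcal E\otimes\mathcal B\otimes L)\to(V''^*)^t,\qquad T\mapsto\big((\alpha_g\otimes\rho)\,T(c'_g)\big)_{g\le t}$$
is onto.

Goodness is open, since the spaces $H^0$ form a vector bundle wherever $H^1$ vanishes. For a good bundle, generic points and functionals work.

Suppose the bundle $\mathcal A$ formed from $a_1,\dots,a_s$ is good. The first condition makes the first $N$ spaces independent, as in Lemma 3. Their annihilator contains $H^0(\mathcal A\otimes\mathcal B\otimes L)$. Take the $c'_g$ away from $c_1,\dots,c_N$, where the fiber of $\mathcal A$ is $U_0^*$, and put $c_{N+g}=c'_g$ and $a_{N+g}=\alpha_g$. The second condition then makes all $N+t$ spaces independent.

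By Lemma 2, it suffices to find one good bundle of rank $m$ and determinant $\mathcal O(-c_1-\dots-c_s)$.

*Step 2: choosing a splitting.* Put

$$\xi=\frac{j(s+1-km)+mN}{q},\qquad \eta=km-s-t-1 .$$

By (6), $\eta>0$ and

$$q(\eta-\xi)=m(kJ-N)-(s+1)J-tq\ge N,$$

so $\eta-\xi>N/J$. Also $\xi<mN/J$, because this inequality is equivalent to $(s+1)J<m(kJ-N)$.

Let $r$ be the least nonnegative integer with $rN/J>\xi$. Then $r\le m$ and

$$\xi<rN/J<\eta.\tag{8}$$

If $r=m$, then (8) gives $(s+t)/m+N/J<k$. In that case the lemma follows directly from Lemma 3, after enlarging $V''$ to $V$. So assume $r<m$.

*Step 3: a good bundle.* Put $\delta=\lceil r(k-N/J)\rceil-1$ if $r>0$, and $\delta=0$ if $r=0$. In both cases $\delta\ge r(k-N/J)-1$.

By (E1), choose semistable bundles $\mathcal X$ and $\mathcal Y$ of ranks $r$ and $m-r$ and degrees $-\delta$ and $\delta-s$, such that $\mathcal X\oplus\mathcal Y$ has the required determinant. When $r=0$, take $\mathcal X=0$. Otherwise $\mathcal X\otimes\mathcal B\otimes L$ has positive slope by the choice of $\delta$.

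By (8),

$$\deg(\mathcal Y\otimes L)=k(m-r)+\delta-s\ \ge\ km-s-1-\frac{rN}{J}\ >\ t,$$

and

$$\deg(\mathcal Y\otimes L)-\frac{(m-r)N}{j}\ \ge\ \frac qj\Big(\frac{rN}{J}-\xi\Big)>0 .$$

The second inequality says that $\mathcal Y\otimes\mathcal B'\otimes L$ has positive slope. So does $\mathcal Y\otimes\mathcal B\otimes L$, since $N/J<N/j$. By (E2) and (E3), the required $H^1$ vanishes, and (7) gives a surjection

$$H^0(\mathcal Y\otimes\mathcal B\otimes L)\to H^0(\mathcal Y\otimes L)\otimes V''^*.$$

The space $H^0(\mathcal Y\otimes L)$ has dimension greater than $t$. Functionals at points separate its elements, so $t$ of them can be chosen linearly independent on it. Thus $\mathcal X\oplus\mathcal Y$ is good. ∎

**Lemma 5.** *Let $J+(k-1)j\le N<(k-1)J$, $\ 0\le t\le N$, and $t(q+1)<m(kJ-N)$. Then the spaces $(U_0\otimes b_f+a_f\otimes V'')\otimes c_f$ for $f\le t$ and $U_0\otimes b_f\otimes c_f$ for $t<f\le N$ are generically independent.*

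*Proof:* Write $V=V_0\oplus V_1$, where $V_1\supset V''$ has dimension $q+1$ and $V_0$ has dimension $j-1$. Choose $k(j-1)$ of the $b_f$ generically in $V_0$. Choose the other $N'=N-k(j-1)$ generically in $V_1$, so that they lie outside $V''$.

Each listed space now splits along this decomposition. The parts in $U_0\otimes V_0\otimes W$ are independent, because $k(j-1)$ generic vectors $b_f\otimes c_f$ form a basis of $V_0\otimes W$.

For the parts in $U_0\otimes V_1\otimes W$, enlarge $V''$ to $V_1$ and apply Lemma 3. Its hypothesis holds because $N'\ge q+1$ and

$$k-\frac{N'}{q+1}=\frac{kJ-N}{q+1}>\max\{1,t/m\}.\qquad ∎$$

## Appendix B: Independence of the Limiting Tangent Spaces

Let $E=E'\oplus E''$, with $\dim E'=i$ and $\dim E''=p-1$. Put

$$E_f=\begin{cases}E,&f\le n_1,\\E'',&f>n_1,\end{cases}\qquad V_f=\begin{cases}V,&f\le n_2,\\V'',&f>n_2.\end{cases}$$

**Proposition 1.** *Under (A2), for generic $a_f\in E$, $b_f\in V$ and $c_f\in W$, the spaces*

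$$\mathcal T_f=(E_f\otimes b_f+a_f\otimes V_f)\otimes c_f,\qquad 1\le f\le F_0,$$

*are independent.*

*Proof:* Write $F=F_0$, $R'=kJ-n_1$ and $R=kJ-F$. By (A2), $R'\ge R>J$.

We place each $a_f$ in $E'$ or in $E''$, as follows.

- Among the indices $f\le n_2$, we place $s'$ in $E'$ and $s''=n_2-s'$ in $E''$.
- Among the indices $f>n_2$, we place $t'$ in $E'$, all with $f>n_1$. The remaining $t''=F-n_2-t'$ go in $E''$.

Every $\mathcal T_f$ then splits along $E'\oplus E''$. It suffices to prove generic independence in each block, since nonempty open conditions can be imposed simultaneously.

*The block $E''$.* We claim that this block is independent if

$$s''J+t''(q+1)<(p-2)R.\tag{9}$$

Split $E''$ into subspaces of dimensions

$$m_1=\lfloor s''J/R\rfloor+1,\qquad m_2=p-1-m_1.$$

Place the $s''$ vectors in the first and the $t''$ vectors in the second. Lemma 3 applies to the first, because $\max\{1,s''/m_1\}<R/J=k-F/J$. For the second, (9) gives

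$$m_2R\ge(p-2)R-s''J>t''(q+1),$$

so Lemma 5 applies with $N=F$. This proves the claim.

Since $t''+R<kJ$, inequality (9) follows from

$$s''J+t''q+kJ\le(p-1)R.\tag{10}$$

*The block $E'$.* There are two cases.

If $(n_2+1)J+n_1>iR'$, take $t'=0$ and $s'=\min\{n_2,\lceil iR'/J\rceil-1\}$. Then $\max\{1,s'/i\}<R'/J$, so Lemma 3 applies. In this case

$$s'J+t'q\ \ge\ iR'-2J-n_1.\tag{11}$$

Otherwise take $s'=n_2$, which exceeds $i$. Let $t'$ be the largest integer satisfying

$$t'\le F-n_1,\qquad t'\le ki-n_2-2,\qquad (n_2+1)J+t'q+n_1\le iR'.$$

The value $0$ satisfies all three inequalities, so $t'\ge0$. Lemma 4 applies with $m=i$ and $N=n_1$. By maximality, either $t'=F-n_1$, or $t'=ki-n_2-2$, or (11) holds.

*Checking (9).* We treat the three possibilities in turn.

If $s'=n_2$ and $t'=F-n_1$, then $s''=0$ and $t''=n_1-n_2\le I-J<p-2$. Since $q+1\le J<R$, inequality (9) holds.

If $s'=n_2$ and $t'=ki-n_2-2$, then $s''=0$ and $t''=F-ki+2$. Now (10) is equivalent to

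$$F(p+q-1)\le kJ(I-2)-kij-2q,$$

which follows from (4).

Finally, suppose (11) holds. Since $(s'+s'')J+(t'+t'')q=Fq+jn_2$, we have

$$s''J+t''q\le Fq+jn_2-kiJ+(i+1)n_1+2J.$$

Thus (10) follows from

$$F(p+q-1)\le kJ(I-2)-2J-(i+1)n_1-jn_2,$$

which again follows from (4). ∎

## Appendix C: Proof of Theorem 2

Let $a_f$, $b_f$ and $c_f$ be the columns of $A$, $B$ and $\tilde C=P_MC$. Fix a nonzero $u\in\ker P_1$. Put

$$E=\mathbb C^I/\langle u\rangle,\qquad E''=\ker P_1/\langle u\rangle,\qquad V''=\ker P_2.$$

A bar denotes the image in $E$. Note that $P_1x$ depends only on $\bar x$.

We first prove a first-order rigidity statement with some slack: the direction $u$ is ignored, and one column constraint is dropped.

**Proposition 2.** *Assume (A2) and $F\le F_0$. For generic $(A,B,\tilde C)$ and every index $f_0$, the following holds. Suppose vectors $x_f,y_f$ and matrices $G_1,G_2$ satisfy*

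$$P_1x_f=G_1a_f\quad(f\ne f_0),\qquad P_2y_f=G_2b_f\quad(\text{all }f),$$

$$\sum_f(\bar x_f\otimes b_f+\bar a_f\otimes y_f)\otimes c_f=0 .$$

*Then $\bar x_f\otimes b_f+\bar a_f\otimes y_f=0$ for every $f$.*

*Proof:* By symmetry, take $f_0=1$. The set of parameters where the statement fails is constructible. Suppose it contains a nonempty Zariski open set $\Omega$. Choose a generic point of $\Omega$, at which Proposition 1 and Lemma 1 hold.

Replace each $c_f$ by $\varepsilon^fc_f$. The new point lies in $\Omega$ for all but finitely many $\varepsilon$. Absorb the factor $\varepsilon^f$ into $x_f$ and $y_f$. Along a positive sequence $\varepsilon\to0$, we obtain solutions of

$$P_1x_f=\varepsilon^fG_1a_f\quad(f\ne1),\qquad P_2y_f=\varepsilon^fG_2b_f,\qquad \sum_f\tau_f\otimes c_f=0,\tag{12}$$

where $\tau_f=\bar x_f\otimes b_f+\bar a_f\otimes y_f$. We normalize them so that $\max_f\|\tau_f\|=1$, and pass to a subsequence on which $\tau_f\to\tau_f^0$.

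We claim that $\tau_f^0\otimes c_f\in\mathcal T_f$ for every $f$. This will contradict Proposition 1, since the $\tau^0_f$ are not all zero. For $f\le n_2$ the claim is immediate, so suppose $F>n_2$.

Because $\tau_f$ is bounded, $y_f$ is bounded modulo $b_f$. For $f\le n_2$ it follows that $G_2b_f=O(\varepsilon^{-n_2})$ modulo $P_2b_f$. By Lemma 1,

$$G_2=\gamma P_2+O(\varepsilon^{-n_2})$$

for a scalar $\gamma$ depending on $\varepsilon$. Replace $(x_f,y_f,G_1,G_2)$ by

$$(x_f+\gamma\varepsilon^fa_f,\ \ y_f-\gamma\varepsilon^fb_f,\ \ G_1+\gamma P_1,\ \ G_2-\gamma P_2).$$

This preserves (12) and every $\tau_f$, and now $P_2y_f=O(\varepsilon^{f-n_2})$.

Since $y_f$ is bounded modulo $b_f$ and $P_2b_f\ne0$, we get $y_f=O(1+\varepsilon^{f-n_2})$. The definition of $\tau_f$ gives the same bound for $\bar x_f$. So for $f>n_2$ both vectors are bounded, and $P_2y_f\to0$.

Suppose also that $F>n_1$. For $2\le f\le I+1$,

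$$G_1a_f=\varepsilon^{-f}P_1x_f=O(\varepsilon^{-f}+\varepsilon^{-n_2})=O(\varepsilon^{-n_1}).$$

These $a_f$ form a basis, so $G_1=O(\varepsilon^{-n_1})$. Hence $P_1x_f\to0$ for $f>n_1$. Passing to a further subsequence on which the bounded vectors converge proves the claim. ∎

We now pass from rigidity to global uniqueness. Consider the polynomial map

$$\Phi(A,B,\tilde C,Q_1,Q_2)=\big(Q_1A,\ Q_2B,\ \tilde C,\ [\![A,B,\tilde C]\!]\big).$$

At a generic point $\theta$, the value $\Phi(\theta)$ is a smooth point of the closure of the image, and $d\Phi_\theta$ maps onto the tangent space there. At such a point,

$$\operatorname{im}d\Phi_{\theta^*}\subseteq\operatorname{im}d\Phi_\theta\qquad\text{whenever }\Phi(\theta^*)=\Phi(\theta).\tag{13}$$

The map $\Phi$ is equivariant under the changes of basis $(A,Q_1)\mapsto(gA,Q_1g^{-1})$ and $(B,Q_2)\mapsto(hB,Q_2h^{-1})$. These act transitively on pairs of operators with full row rank. Hence (13) holds almost surely at the true point $\theta=(A,B,\tilde C,P_1,P_2)$, for any fixed $P_1$ and $P_2$.

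Let $(A^*,B^*,C^*,Q_1,Q_2)$ minimize (2). By (A1), we may permute and rescale its columns, without changing its SRI, so that

$$Q_1A^*=P_1A,\qquad Q_2B^*=P_2B,\qquad C^*=C.$$

Then $\theta^*=(A^*,B^*,\tilde C,Q_1,Q_2)$ satisfies $\Phi(\theta^*)=\Phi(\theta)$.

Fix $f_0$, and differentiate $\Phi$ at $\theta^*$ by moving $a^*_{f_0}$ in the direction $u$. The result is

$$\big(Q_1u\,\mathbf e_{f_0}^T,\ 0,\ 0,\ u\otimes b^*_{f_0}\otimes c_{f_0}\big),$$

where $\mathbf e_{f_0}$ is a coordinate vector. By (13), some perturbation of $\theta$ produces the same derivative. That perturbation leaves $\tilde C$ fixed. Call its remaining components $x_f$, $y_f$, $-G_1$ and $-G_2$. They satisfy the first two equations of Proposition 2, and

$$\sum_f(x_f\otimes b_f+a_f\otimes y_f)\otimes c_f=u\otimes b^*_{f_0}\otimes c_{f_0}.\tag{14}$$

The right side vanishes modulo $u$. Proposition 2 therefore shows that each $y_f$ is a multiple of $b_f$. The left side of (14) then lies in $\mathbb C^I\otimes\operatorname{span}\{b_f\otimes c_f\}$, so

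$$b^*_{f_0}\otimes c_{f_0}=\sum_fz_f\,b_f\otimes c_f$$

for some scalars $z_f$.

Project $W$ onto $W/\langle c_{f_0}\rangle$. The images of $b_f\otimes c_f$ for $f\ne f_0$ are fewer than $(k-1)J$ generic rank-one matrices, so they are independent. Thus $z_f=0$ for $f\ne f_0$, and $b^*_{f_0}$ is a multiple of $b_{f_0}$.

Since $f_0$ was arbitrary, $B^*=B\Lambda$ with $\Lambda$ diagonal. The matrix $\tilde C\odot B$ has full column rank, so equality of the two MSIs gives $A^*\Lambda=A$. Hence $[\![A^*,B^*,C]\!]=[\![A,B,C]\!]$.

Finally, let $F\ge n_1$. The equation $Q_2B\Lambda=P_2B$ and Lemma 1 give $Q_2=\gamma P_2$ with $\gamma\ne0$, and $\Lambda$ is $\gamma^{-1}$ times the identity. Then $A^*=\gamma A$. Since $A$ has full row rank, $Q_1=\gamma^{-1}P_1$. ∎

## Appendix D: Proof of Theorem 3

Suppose first that $F>kJ$. The ranks of $\tilde C\odot B$ and $C\odot B$ are almost surely $kJ$ and $\min\{F,KJ\}$. So some real vector $z$ is annihilated by the first matrix but not by the second. Replace $A$ by $A+uz^T$, where $0\ne u\in\ker P_1$ is real. This changes the SRI and leaves both images unchanged, which proves all three statements.

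Now let $F\le kJ$, and keep $C$ fixed. We have

$$\max\{1,F/I\}+\max\{1,F/J\}\le2k<K.$$

Apply Lemma 3 with $K$ in place of $k$ and $S_a=S_b=\{1,\dots,F\}$. It shows that a perturbation $(x_f,y_f)$ of the columns of $(A,B)$ leaves the SRI unchanged to first order only if

$$x_f=\beta_fa_f,\qquad y_f=-\beta_fb_f\qquad\text{for all }f,\tag{15}$$

for some scalars $\beta_f$.

Each map considered below has constant rank near the true parameters, almost surely. For the map involving $Q_1$ and $Q_2$, this uses the equivariance noted in Appendix C. Every real vector in the kernel of its Jacobian is therefore tangent to a curve of exact fits. It suffices to find a kernel vector that violates (15).

*Statement 1.* Use the map $(A,B)\mapsto(P_1A,P_2B,\underline Y_M)$. The perturbations with $x_f\in\ker P_1$ and $y_f\in\ker P_2$ form a space of dimension $F(p+q)$. They change the MSI within

$$(\ker P_1\otimes\mathbb R^J+\mathbb R^I\otimes\ker P_2)\otimes\mathbb R^k,$$

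which has dimension $k(IJ-ij)$. So a nonzero kernel vector exists. It violates (15), because $P_1a_f\neq0$ for every $f$.

*Statement 2.* By statement 1 and the definition of $F^\star$, we may assume

$$F(p+q)>kIJ-iI-jJ+1.$$

The Jacobian of $(A,B,Q_1,Q_2)\mapsto(Q_1A,Q_2B,\underline Y_M)$ has a kernel of dimension at least

$$F(p+q)+iI+jJ-kIJ\ge2.$$

Consider a kernel vector that satisfies (15), with operator components $\dot Q_1$ and $\dot Q_2$. Then

$$\dot Q_2b_f=\beta_fP_2b_f,\qquad \dot Q_1a_f=-\beta_fP_1a_f.$$

Since $F\ge n_1$, Lemma 1 gives $\dot Q_2=\gamma P_2$ and $\beta_f=\gamma$ for all $f$. It follows that $\dot Q_1=-\gamma P_1$. Such kernel vectors form a line, so some kernel vector violates (15).

*Statement 3.* Keep $\tilde A=P_1A$ and $\tilde B=P_2B$ fixed in (1), and use the map $(A,B)\mapsto\underline Y_M$. The kernel of its Jacobian has dimension at least $F(I+J)-kIJ>F$. The perturbations (15) span only $F$ dimensions. ∎

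## Appendix E: Proofs of the Corollaries

*Corollary 1.* Let $\nu^\star$ and $\nu_0$ be the numerators in $F^\star$ and in (4). Since $I<n_1\le I+e$ and $n_1\le F_0$,

$$2(k+1)J\ \le\ \nu^\star-\nu_0\ \le\ 2(k+1)J+F_0+(i+j)e+1 .$$

By the definition of the floor,

$$\nu_0+F_0-(p+q)+2\ \le\ F_0(p+q)\ \le\ \nu_0+F_0 .$$

Together with $F_0<(k-1)J$, these inequalities give

$$0<F^\star-F_0<1+\frac{2(k+1)J+(i+j)e}{p+q}.$$

Here $p+q=(d-1)(i+j)\ge J$. Also $e\le d+1$, because $d\le j$. The right side is therefore at most

$$1+2(k+1)+\frac{d+1}{d-1}\le2k+6.$$

The remaining assertions follow from Theorems 2 and 3, since $F^\star>F_0\ge n_1$. ∎

*Corollary 2.* For large $I$ we have $e\le d+1$. Direct substitution shows that $F_0$ and $F^\star$ equal $\varphi I+O(1)$. Thus (A2) holds for large $I$ provided that

$$1+\frac{k-1}{d}<\varphi<k-1.$$

The upper inequality follows from $(kd-2)/(2d-2)<k-1$, which is equivalent to $(k-2)(d-2)>0$.

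For the two branches of $\varphi$, the lower inequality is equivalent to

$$(k-2)(d-1)>0\qquad\text{and}\qquad(k-2)d^2>2(k-1)(d-1),$$

respectively. The second holds because $d^2>4(d-1)$ and $2(k-2)\ge k-1$.

The bound in Theorem 1 is $(K/2-1)\,i+O(1)$, while $F_0\le k(d+1)\,i/2+O(1)$. Hence $K>k(d+1)+2$ gives (A1) for all $F\le F_0$ when $I$ is large.

Both branches of $\varphi$ exceed $k/2$ because $k>2$. The last assertion is Theorem 3(3). ∎
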